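\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\R{{\mathbb R}}
\def\I{{\mathbb I}}
\def\C{{\mathcal C}}
\def\Rc{{\mathcal R}}
\def\T{{\mathcal T}}
\def\X{{\mathcal X}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Generalized Mondrian Forests Break the Cube-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Mondrian forest minimizes an empirical loss in each leaf and averages the minimizers over trees. We show that this averaging smooths the loss. Wherever the target function has a nondegenerate gradient, the forest is asymptotically linear and normal, even for discontinuous nonconvex losses whose leaf minimizers converge at the cube-root rate. For the zero-one loss, the unmodified forest attains the minimax rate $n^{-2/(d+5)}$ at interior points under smoothness two. Extrapolation over lifetimes gives the minimax rate $n^{-p/(2p+d+1)}$ for every smoothness $p>1$. In contrast, a minimizer of the weighted zero-one loss cannot beat $n^{-p/(3p+d)}$ for any label-independent weights. Averaging leaf minimizers is therefore polynomially better than using the same forest as a kernel. The results cover a continuous scale of losses and vector-valued targets. For the usual convex losses they give optimal rates and the limiting distribution without any gradient condition, answering a question of Zhan, Wang and Xia.
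\end{abstract}

\section{Introduction}

Random forests \citep{breiman2001random} average many randomized trees, and a basic theoretical question is what the average achieves that one tree cannot. For least squares, Mondrian forests \citep{lakshminarayanan2014mondrian} admit a precise answer. \citet{mourtada2020minimax} proved that a tree is minimax optimal up to smoothness one and that a forest, away from the boundary, is optimal up to smoothness two. \citet{cattaneo2023inference} obtained a central limit theorem and reached higher smoothness by combining several lifetimes. In these results averaging lowers the order of the bias, but changes the variance only by a constant factor.

There are two ways to extend forests to other losses. The \emph{weighting} approach extracts neighborhood weights from the forest and solves one weighted problem at each test point \citep{meinshausen2006quantile,athey2019generalized}. The \emph{averaging} approach solves a problem in every leaf and averages the solutions. \citet{athey2019generalized} set averaging aside because leaf solutions are biased and averaging does not remove their bias. \citet{zhan2024generalized} developed it for Mondrian partitions and convex, locally Lipschitz losses. They proved a regret bound of order $n^{-p/(2p+2d)}$, up to logarithms, for smoothness $p\le1$, and left the asymptotic distribution open. Their proof bounds the forest by a single tree through Jensen's inequality, so it cannot detect a gain from averaging or decide between the two approaches.

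In this paper we determine the gain, and find it largest for losses to which Jensen's inequality does not apply. Classification error, revenue and modal coverage are discontinuous in the decision. With $k$ observations their empirical minimizers have errors of order $k^{-1/3}$ and non-Gaussian limits \citep{kim1990cube}, and kernel weighting preserves this behavior \citep{seo2018local}. Averaging over Mondrian trees removes it. The contributions are the following.

\begin{itemize}
\item First, we prove a non-asymptotic linear representation of the forest that needs neither convexity nor continuity of the loss (Theorem~\ref{thm:lin}).

\item Second, we derive the rate $n^{-p/(2p+d+2-2\alpha)}$ and a Gaussian limit with explicit covariance (Corollary~\ref{cor:rate} and Theorem~\ref{thm:clt}). Here $\alpha\in(0,1]$ measures the regularity of the loss: $\alpha=1$ for Lipschitz losses and $\alpha=1/2$ for indicator losses. The rate is minimax optimal for every $\alpha$ and every $p>1$ (Theorem~\ref{thm:minimax}).

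\item Third, we prove that for the zero-one loss no label-independent weights can match this rate (Theorem~\ref{thm:weight}). On one fixed smooth distribution, even weights learned from a separate sample cannot beat $n^{-1/3}$, whereas extrapolated forests come arbitrarily close to the exponent $1/2$.
\end{itemize}

Informally, the reason is as follows. The leaves containing a given point have different centers, so their population minimizers are spread over a range comparable to the leaf diameter. Each empirical minimizer reacts only to the noise in a much narrower window around its own target. Different trees thus read different parts of the noise, although they use the same observations. The proof makes this precise by pushing one face of a leaf outward and tracking the minimal empirical loss. Opposite faces give opposite inequalities, which together identify the average of the minimizers.

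The closest earlier work averages cube-root estimators over subsamples \citep{buhlmann2002bagging,shi2018massive,banerjee2019divide}. There the gain is limited by the available bounds on the bias of each estimator. For instance, \citet{banerjee2019divide} obtain $n^{-3/8}$ for inverse isotonic regression. Our trees all use the full sample, and we need no such bias bound. Faster rates can also be obtained by smoothing the loss explicitly \citep{horowitz1992smoothed}; what is new here is that the forest obtains them with the original loss. A related effect is that integrating the Grenander estimator yields an asymptotically linear statistic \citep{kiefer1976concave}. For losses that have a score function, linear representations of estimators built on one partition are given by \citet{cattaneo2024uniform}. The extrapolation over lifetimes that we use for $p>2$ is due to \citet{cattaneo2023inference}.

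\section{Background and Preliminaries}

\subsection{Task in Statistical Learning}

Let $Z=(X,Y)$, where $X\in[0,1]^d$ has density $f$ and $Y$ takes values in a standard Borel space. We observe independent copies $Z_1,\dots,Z_n$. Decisions lie in $V=[-\beta,\beta]^q$, and the loss $\ell(v,Z)$ is a real Borel function. Define
\[
L(x,v):=f(x)\,\E\big(\ell(v,Z)-\ell(0,Z)\mid X=x\big),\qquad m(x):=\arg\min_{v\in V}L(x,v).
\]
The aim is to estimate $m$. The regret of a policy $h:[0,1]^d\to V$ on a set $K$ is
\[
\varepsilon_K(h):=\int_K\big(L(x,h(x))-L(x,m(x))\big)\,dx .
\]
We write $|\cdot|$ for the Euclidean norm of a vector or the volume of a box, and $\|U\|_r=(\E|U|^r)^{1/r}$. A function is \emph{$(p,A)$-smooth} if its partial derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $A$, and those of the highest order are H\"older continuous with exponent $p+1-\lceil p\rceil$ and constant $A$.

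\subsection{Mondrian partitions}

The Mondrian process \citep{roy2008mondrian} starts from the cell $[0,1]^d$. Each cell splits at a rate equal to the sum of its side lengths. The side to be cut is drawn in proportion to its length, and the cut is uniform on that side. The partition at lifetime $\lambda$ has law $MP(\lambda,[0,1]^d)$.

We use only one property of this law \citep[Proposition~1]{mourtada2020minimax}. The cell containing a fixed point $x_0$ is distributed as
\begin{equation}\label{cell}
(x_0+\Rc/\lambda)\cap[0,1]^d,\qquad \Rc=\prod_{j=1}^d[-t_j^-,t_j^+],
\end{equation}
where the $2d$ variables $t_j^\pm$ are independent standard exponentials.

\section{Methodology}

For a cell $\C$, let
\[
\hat c(\C)\in\arg\min_{v\in V}\sum_{i:X_i\in\C}\ell(v,Z_i).
\]
We assume that the minimum is attained. Ties are broken by any measurable rule that depends only on the observations in the cell, and an empty cell receives the value $0$. Draw $B$ independent partitions from $MP(\lambda,[0,1]^d)$, independently of the data, and let $\C_b(x)$ be the cell of the $b$-th partition that contains $x$. The estimator of \citet{zhan2024generalized} is
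\begin{equation}\label{forest}
\hat m_{\lambda}(x):=\frac1B\sum_{b=1}^B\hat c(\C_b(x)).
\end{equation}

For an integer $J\ge0$, let $\omega_0,\dots,\omega_J$ solve the Vandermonde system $\sum_r\omega_r=1$ and $\sum_r\omega_r4^{-ri}=0$ for $1\le i\le J$. The extrapolated forest is
\begin{equation}\label{extrap}
\hat m^J_\lambda(x):=\sum_{r=0}^J\omega_r\,\hat m_{2^r\lambda}(x).
\end{equation}
Throughout, $J$ is fixed and $2J+2\ge p$. When $p\le2$ one may take $J=0$, which gives \eqref{forest}.

The weighting approach instead computes
\begin{equation}\label{weighted}
\tilde m(x_0)\in\arg\min_{v\in V}\sum_{i=1}^nW_i\,\ell(v,Z_i).
\end{equation}
For a forest, $W_i$ is the average over trees of $\I(X_i\in\C_b(x_0))$ divided by the number of observations in that leaf.

\section{Main results}

Fix a point $x_0$ and a constant $A\ge1$, and put $m_0=m(x_0)$. We suppose that $\X_0:=x_0+[-1/A,1/A]^d$ is contained in $[0,1]^d$ and that $V_0:=\{v:|v-m_0|\le1/A\}$ is contained in $V$. The symbol $\lesssim$ hides constants depending only on $d,q,p,\alpha,\beta,A$ and $J$.

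\begin{assump}\label{a1}
We have $f\le A$ on $\X_0$. For some $\alpha\in(0,1]$ and all $v\in V$, $\epsilon>0$, the class $\{\ell(v',\cdot)-\ell(v,\cdot):v'\in V,\ |v'-v|\le\epsilon\}$ has an envelope $F=F_{v,\epsilon}$ with
\[
\E(F^2+F^6\mid X=x)\le A\epsilon^{2\alpha},\qquad x\in\X_0 .
\]
For every $\eta\in(0,1)$ and every finitely supported probability $P'$, this class is covered by at most $(A/\eta)^A$ closed $L^2(P')$-balls of radius $\eta\|F\|_{L^2(P')}$.
\end{assump}

The covering condition holds for VC-subgraph families. The case $\alpha=1/2$ corresponds to the envelope condition of \citet{kim1990cube}. The next assumptions concern only the expected loss.

\begin{assump}\label{a2}
For $x\in\X_0$ and $v\in V$, we have $|m(x)-m_0|\le A|x-x_0|$ and
$L(x,v)-L(x,m(x))\ge|v-m(x)|^2/A$.
\end{assump}

\begin{assump}\label{a3}
The gradient $\psi:=\nabla_vL$ exists and is $(p,A)$-smooth on $\X_0\times V_0$, where $p>1$.
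\end{assump}

It follows that $H_0:=\nabla_v\psi(x_0,m_0)$ is positive definite, and that $m$ has Jacobian $D:=-H_0^{-1}\nabla_x\psi(x_0,m_0)$ at $x_0$.

\begin{assump}\label{a4}
If $\alpha<1$, then the $q\times d$ matrix $D$ has $q$ singular values that are at least $1/A$.
\end{assump}

For a scalar target this says $|\nabla m(x_0)|\ge1/A$. Nothing is required when $\alpha=1$. Section~\ref{sec:class} shows how a known linear offset can enforce the condition.

The results involve three scales:
\[
k:=\frac n{\lambda^d},\qquad s:=k^{-1/(4-2\alpha)},\qquad \sigma:=\Big(\frac{\lambda^{d+2-2\alpha}}n\Big)^{1/2}.
\]
They are, in order, the size of a typical leaf, the stochastic error of a tree and the stochastic error of the forest. They satisfy
\begin{equation}\label{scales}
\sigma=s\,(\lambda s)^{1-\alpha},\qquad \lambda s^2=\sigma\,(\lambda s)^{\alpha}.
\end{equation}

\begin{theorem}[Linear representation of Mondrian forests]\label{thm:lin}
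Let Assumptions~\ref{a1}--\ref{a4} hold with $\alpha<1$. There are vectors $\nu_i$ not depending on $(n,\lambda,B)$, and functions $\varphi_\lambda$ with $\E\varphi_\lambda(Z)=0$ and $\E|\varphi_\lambda(Z)|^2\lesssim\lambda^{d+2-2\alpha}$, such that for all $n,B,\lambda\ge1$,
\begin{multline*}
\Big\|\hat m_\lambda(x_0)-m_0-\sum_{1\le i<p/2}\frac{\nu_i}{\lambda^{2i}}-\frac1n\sum_{i=1}^n\varphi_\lambda(Z_i)\Big\|_2\\
\lesssim\underbrace{\lambda s^2}_{\text{linearization error}}+\underbrace{\lambda^{-p}}_{\text{approximation error}}+\underbrace{(\lambda^{-1}+s)/\sqrt B}_{\text{Monte Carlo error}} .
\end{multline*}
\end{theorem}

\begin{remark}
Suppose that $\lambda s\to0$, so that the stochastic error of a tree is small compared with its leaf diameter. Then \eqref{scales} gives $\lambda s^2\ll\sigma\ll s$. The linear term is of smaller order than the error of one tree, and the linearization error is smaller still.
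\end{remark}

\begin{remark}
For a differentiable loss, $\varphi_\lambda$ is the usual influence function of a leaf minimizer, averaged over leaves. Lemma~\ref{lem:measure} moves the derivative in that formula from the loss to the law of the leaf. The resulting expression makes sense for discontinuous losses.
\end{remark}

\begin{corollary}[Rate of Mondrian forests]\label{cor:rate}
Let Assumptions~\ref{a1}--\ref{a4} hold with $\alpha\in(0,1]$. Take $\lambda=n^{1/(2p+d+2-2\alpha)}$ and $B\ge\lambda^{2p-2}$. Then
\[
\E|\hat m_\lambda^J(x_0)-m_0|^2\lesssim n^{-\frac{2p}{2p+d+2-2\alpha}} .
\]
If the assumptions hold with the same constants at every point of a Borel set $K$, the same bound holds for $\E\,\varepsilon_K(\hat h)$, where $\hat h$ is the projection of $\hat m^J_\lambda$ onto $V$.
\end{corollary}

To identify the limit law, we need the local covariance of the loss to converge.

\begin{assump}\label{a5}
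\begin{enumerate}[(i)]
\item If $\alpha<1$, there is a function $\Gamma$, positive on $\R^q\setminus\{0\}$, such that for all $z,z'\in\R^q$, as $\epsilon\downarrow0$ and $x\to x_0$,
\[
\epsilon^{-2\alpha}f(x)\,\E\big(\{\ell(m_0+\epsilon z,Z)-\ell(m_0+\epsilon z',Z)\}^2\mid X=x\big)\to\Gamma(z-z').
\]
\item If $\alpha=1$, the loss is convex in $v$, and there is a function $\dot\ell(Z)$ such that, as $(x,v,v')\to(x_0,m_0,m_0)$,
\[
\E\big(\{\ell(v',Z)-\ell(v,Z)-\langle v'-v,\dot\ell(Z)\rangle\}^2\mid X=x\big)=o(|v'-v|^2)
\]
and $f(x)\E(\dot\ell\dot\ell^\top\mid X=x)\to Q$. Also, $\E(|\dot\ell|^3\mid X=x)$ is bounded on $\X_0$.
\end{enumerate}
\end{assump}

In case (i), $\Gamma$ is continuous, conditionally negative definite and homogeneous of degree $2\alpha<2$. By the L\'evy--Khintchine formula, $\Gamma(z)=\int(1-\cos\langle\theta,z\rangle)\,\Pi(d\theta)$ for a unique symmetric measure $\Pi$ on $\R^q\setminus\{0\}$, which is also homogeneous. With $\Rc$ as in \eqref{cell}, let $\Rc_r=2^{-r}\Rc$ have center $\zeta_r$, and define
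\[
\kappa(\xi,\theta):=\sum_{r=0}^J\omega_r\,\E\Big(\frac{\I(\xi\in\Rc_r)}{|\Rc_r|}\,e^{\mathrm i\langle\theta,D\zeta_r\rangle}\Big),\qquad \xi\in\R^d,\ \theta\in\R^q .
\]

\begin{theorem}[Asymptotic normality of Mondrian forests]\label{thm:clt}
Let Assumptions~\ref{a1}--\ref{a5} hold. Suppose that $\lambda=\lambda_n$ and $B=B_n$ satisfy
\[
n^{1/(2p+d+2-2\alpha)}\ll\lambda\ll n^{1/(d+4-2\alpha)},\qquad B\lambda^2\sigma^2\to\infty .
\]
Then $\sigma^{-1}(\hat m^J_\lambda(x_0)-m_0)$ converges in distribution to $N(0,H_0^{-1}\Sigma H_0^{-1})$, where
\[
\Sigma=\frac12\iint\theta\theta^\top|\kappa(\xi,\theta)|^2\,\Pi(d\theta)\,d\xi\quad\text{if }\alpha<1,\qquad
\Sigma=Q\int\kappa(\xi,0)^2d\xi\quad\text{if }\alpha=1 .
\]
When $\alpha<1$, the matrix $\Sigma$ is finite and positive definite.
\end{theorem}

\begin{remark}
When $\Sigma$ is positive definite, confidence intervals need no estimate of $H_0$ or $\Sigma$. Split the sample into a fixed number (at least two) of equal parts and fit independent forests. By Theorem~\ref{thm:clt}, the Student interval computed from these estimates has asymptotically exact coverage for each coordinate of $m_0$.
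\end{remark}

\section{Optimality: averaging versus weighting}\label{sec:opt}

Our main test problem is to locate a classification boundary. Let $Y=(T,S)$, where $T\in[-1,1]$ is an additional feature and $S\in\{-1,1\}$ is a label. The decision $v\in V=[-1,1]$ predicts $S=1$ exactly when $T>v$. Up to a term free of $v$, the zero-one loss is
\begin{equation}\label{zeroone}
\ell(v,Z)=S\,\I(T\le v).
\end{equation}
If $T$ has a bounded conditional density given $X$, the envelope $\I(|T-v|\le\epsilon)$ gives $\alpha=1/2$.

In this section we fix $x_0\in(0,1)^d$, $p>1$ and a sufficiently large $A$. For a given loss, $\mathcal P$ denotes the set of distributions satisfying Assumptions~\ref{a1}--\ref{a4}.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
For each $\alpha\in(0,1]$ there are a loss with $q=1$ and a constant $c_0>0$ such that, for all large $n$ and every estimator $\check m$,
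\[
\sup_{P\in\mathcal P}\P\Big(|\check m-m(x_0)|\ge c_0n^{-\frac p{2p+d+2-2\alpha}}\Big)\ge\frac14 .
\]
For $\alpha=1/2$ this holds for the loss \eqref{zeroone}.
\end{theorem}

\begin{theorem}[Lower bound for weighting]\label{thm:weight}
Consider the loss \eqref{zeroone}, and let $\tilde m(x_0)$ be the smallest minimizer in \eqref{weighted}, with weights of arbitrary sign. There is $c_0>0$ such that the following hold for all large $n$.
\begin{enumerate}[(i)]
\item If the weights are functions of $(X_i,T_i)_{i\le n}$ and of independent randomization, then
\[
\sup_{P\in\mathcal P}\P\Big(|\tilde m(x_0)-m(x_0)|>c_0n^{-\frac p{3p+d}}\Big)\ge\frac14 .
\]
\item There is one distribution $P_0\in\mathcal P$, with $\psi$ affine, under which
\[
\P\big(|\tilde m(x_0)-m(x_0)|>c_0n^{-1/3}\big)\ge\frac14
\]
whenever the weights are conditionally independent of $(T_i,S_i)_{i\le n}$ given $(X_i)_{i\le n}$.
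\end{enumerate}
\end{theorem}

Part (i) covers single Mondrian trees, Mondrian forest weights, nearest neighbors and kernels of any order. For $p=2$ these methods are limited to $n^{-2/(d+6)}$, while the forest \eqref{forest} attains $n^{-2/(d+5)}$ uniformly over the same class. The gap is polynomial for every $p>1$.

Part (ii) also allows the trees to be grown by any rule on a separate sample. Under $P_0$, Corollary~\ref{cor:rate} applies with every $p$, so \eqref{extrap} attains $n^{-1/2+\eta}$ for any $\eta>0$ once $J$ is large enough. Neither part covers weights that depend on the labels being fitted.

\section{Examples}

\subsection{Least squares, generalized and quantile regression}

Suppose that $|\ell(v',Z)-\ell(v,Z)|\le M(Z)|v'-v|$ on $V$, and that $f$ and $\E(M^6\mid X)$ are bounded. Then Assumption~\ref{a1} holds with $\alpha=1$. This covers the squared, Huber, logistic, Poisson and quantile losses studied by \citet{zhan2024generalized}. For a convex loss, Assumption~\ref{a2} follows, after enlarging $A$, from Assumption~\ref{a3} and positive definiteness of $H_0$. Corollary~\ref{cor:rate} then gives the mean squared error $n^{-2p/(2p+d)}$.

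For the quantile of level $\tau$, we have $\psi(x,v)=f(x)\{\P(Y\le v\mid X=x)-\tau\}$ and $\dot\ell=\I(Y\le m_0)-\tau$. The remainder in Assumption~\ref{a5}(ii) is at most $|v'-v|$, and it vanishes unless $|Y-m_0|\le|v-m_0|\vee|v'-m_0|$. Suppose that $\psi$ is $(p,A)$-smooth, $f$ is continuous and $f(x_0)f_{Y|X}(m_0|x_0)>0$. Then, for $1<p\le2$ and tuning as in Theorem~\ref{thm:clt},
\[
\sqrt{\frac n{\lambda^d}}\,\big(\hat m_\lambda(x_0)-m_0\big)\ \Rightarrow\ N\Big(0,\ \Big(\frac{4-4\ln2}3\Big)^d\frac{\tau(1-\tau)}{f(x_0)f_{Y|X}(m_0|x_0)^2}\Big).
\]
The first factor in the variance is $\int\kappa(\xi,0)^2d\xi$, the constant found for least squares by \citet{cattaneo2023inference}.

\subsection{Binary classification}\label{sec:class}

For the loss \eqref{zeroone}, $\psi(x,t)=f_{X,T}(x,t)\,\E(S\mid X=x,T=t)$. Assume the following for a constant $A_1$.
\begin{enumerate}[(a)]
\item The densities $f$ and $f_{T|X}$ are at most $A_1$, and $\psi$ is $(p,A_1)$-smooth on $[0,1]^d\times[-1,1]$.
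\item For all $x$ and $t$, $|m(x)|\le1/2$ and $(t-m(x))\psi(x,t)\ge(t-m(x))^2/A_1$.
\end{enumerate}
Since $\psi(x',m(x'))=0$, we get $|m(x)-m(x')|\le A_1|\psi(x,m(x'))|\le\sqrt dA_1^2|x-x'|$. Integrating (b) gives quadratic growth of $L(x,\cdot)$ on $[-1,1]$. The growth extends to any bounded interval, because $L(x,\cdot)$ is constant on each side of $[-1,1]$. Thus Assumptions~\ref{a1}--\ref{a3} hold.

Now replace $T$ by $T+\theta X^{(1)}$, where $X^{(1)}$ is the first coordinate of $X$ and $\theta=1+\sqrt dA_1^2$, and take $\beta=1+\theta$. Assumptions~\ref{a1}--\ref{a3} are preserved. The new target $m(x)+\theta x_1$ has gradient of norm at least one, so Corollary~\ref{cor:rate} yields the following.

\begin{proposition}
Fit \eqref{extrap} to the shifted data with $\lambda=n^{1/(2p+d+1)}$ and $B\ge\lambda^{2p-2}$, and subtract $\theta x_1$ from the result. At every $x_0\in(0,1)^d$ the mean squared error is $O(n^{-2p/(2p+d+1)})$, uniformly over the distributions satisfying (a) and (b). No condition on $\nabla m$ is needed.
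\end{proposition}

If $f_{X,T}$ is continuous and positive at $(x_0,m_0)$, then $\Gamma(z)=f_{X,T}(x_0,m_0)|z|$. Take $d=1$, $1<p\le2$ and $m'(x_0)\ne0$. For the forest without offset, Theorem~\ref{thm:clt} becomes
\[
\frac{\sqrt n}{\lambda}\big(\hat m_\lambda(x_0)-m_0\big)\ \Rightarrow\ N\Big(0,\ \frac{(2\ln2-1)\,f_{X,T}(x_0,m_0)}{H_0^2\,|m'(x_0)|}\Big).
\]
To compute the constant, put $E_1(r)=\int_r^\infty e^{-l}l^{-1}dl$. Then $\kappa(\xi,\theta)=\int e^{\mathrm i\theta D\zeta}E_1(|\xi|+|2\zeta-\xi|)\,d\zeta$. Apply Plancherel's identity and $2\int_0^\infty rE_1(r)^2dr=2\ln2-1$.

\subsection{Personalized pricing and modal regression}

A customer with features $X$ and valuation $Y$ buys at price $v$ when $Y\ge v$. The loss is $\ell(v,Z)=-v\,\I(Y\ge v)$, and each leaf posts its empirically best price. This family is VC-subgraph with envelope $\epsilon+\beta\,\I(|Y-v|\le\epsilon)$. Hence $\alpha=1/2$ when the densities are bounded. When they are also continuous, $\Gamma(z)=m_0^2f_{X,Y}(x_0,m_0)|z|$. Under Assumptions~\ref{a2}--\ref{a4}, the forest price loses expected revenue $O(n^{-2p/(2p+d+1)})$ at $x_0$. The same reasoning applies to the modal-interval loss $-\I(|Y-v|\le r)$ with a fixed $r>0$.

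\subsection{Maximum score with varying coefficients}

Let $Y=(T,U,S)$ with $U\in\R^q$ bounded, and take the maximum score loss $\ell(v,Z)=S\,\I(T\le\langle v,U\rangle)$ \citep{manski1975maximum}. If $f$ and the density of $T$ given $(X,U)$ are bounded, Assumption~\ref{a1} holds with $\alpha=1/2$ and envelope $\I(|T-\langle v,U\rangle|\le\epsilon|U|)$. For kernel-weighted maximum score with bandwidth $1/\lambda$, the stochastic error is of order $(\lambda^d/n)^{1/3}$ \citep[Section~3.2]{seo2018local}. Under Assumptions~\ref{a2}--\ref{a4}, with $\lambda^{d+3}\ll n$ and $B$ large, Theorem~\ref{thm:lin} gives the forest the smaller stochastic error $(\lambda^{d+1}/n)^{1/2}$.

\section{Conclusion}

For irregular losses, averaging Mondrian trees lowers the order of the variance as well as that of the bias. The forest is asymptotically linear, normal and minimax optimal, and for the zero-one loss label-independent weighting cannot match it. Our results concern interior points, assume smoothness of $\psi$ and hence of the design density, and use a lifetime that depends on $p$. Boundary corrections, a data-driven lifetime and an extension to greedy splits remain open.

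\appendix
\section{Proofs}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thetheorem{A\arabic{theorem}}

We begin with notation and three lemmas. Put $a=1/(4-2\alpha)\in(1/4,1/2]$, so that $s=k^{-a}$ and $1+2a\alpha=4a$. Note that $2a<1$ exactly when $\alpha<1$. For $t=(t^-,t^+)\in[0,\infty)^{2d}$, let $\Rc(t)$ be the box in \eqref{cell}, and write
\[
l_j=t_j^-+t_j^+,\qquad w=\prod_{j=1}^dl_j,\qquad \pi=\exp\Big(-\sum_{j=1}^dl_j\Big),\qquad \C(t)=x_0+\Rc(t)/\lambda .
\]
Under the density $\pi$, the $l_j$ are independent with density $le^{-l}$.

We fix a small constant $\delta\in(0,1/A)$, depending only on the constants in the assumptions, with $A(2\delta)^d\le1/2$. Set $\bar\tau=\delta\lambda$ and $\T=[0,\bar\tau]^{2d}$. The complement of $\T$ has $\pi$-probability at most $2de^{-\delta\lambda}$. For $t\in\T$, let $L_t(v)$ be the average of $L(\cdot,v)$ over $\C(t)$.

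\begin{lemma}[Population minimizers]\label{lem:pop}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\delta$ be small enough. For $t\in\T$, the function $L_t$ has a unique minimizer $c(t)$, which is continuously differentiable in $t$. It satisfies $|c(t)-m_0|\lesssim|t|/\lambda$ and
\[
H(t):=\nabla^2L_t(c(t))\succeq I_q/A,\qquad L_t(v)-L_t(c(t))\gtrsim|v-c(t)|^2\quad(v\in V).
\]
For $x\in\C(t)$ and $v\in V$,
\begin{equation}\label{taylor}
\big|L(x,v)-L(x,c(t))-\langle\psi(x,c(t)),v-c(t)\rangle\big|\lesssim|v-c(t)|^2 .
\end{equation}
For fixed $t$, $\lambda(c(t)-m_0)\to D(t^+-t^-)/2$ as $\lambda\to\infty$. Finally,
\begin{equation}\label{bias}
\int_\T(c(t)-m_0)\,\pi\,dt=\sum_{1\le i<p/2}\nu_i\lambda^{-2i}+O(\lambda^{-p}).
\end{equation}
\end{lemma}

\begin{proof}
For $u=(u^-,u^+)\in[-\delta,\delta]^{2d}$ define, with coordinatewise products,
\[
\bar L(u,v)=\int_{[0,1]^d}L\big(x_0-u^-(1-y)+u^+y,\,v\big)\,dy ,
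\]
so that $L_t=\bar L(t/\lambda,\cdot)$. Assumption~\ref{a2} gives $H_0\succeq2I_q/A$. By Assumption~\ref{a3} there is a constant $\epsilon_0\le1/(2A)$ such that $\nabla_v\psi\succeq I_q/A$ whenever $|x-x_0|,|v-m_0|\le\epsilon_0$.

Let $x\in x_0+[-\delta,\delta]^d$. Then $|m(x)-m_0|\lesssim\delta$ and $\psi(x,m(x))=0$, so $L(x,m_0)-L(x,m(x))\lesssim\delta^2$. Assumption~\ref{a2} now yields
\[
L(x,v)-L(x,m_0)\ge|v-m_0|^2/(2A)-O(\delta^2),\qquad v\in V.
\]
The same inequality holds for $\bar L(u,\cdot)$, which is strongly convex on $\{|v-m_0|\le\epsilon_0\}$. For small $\delta$ it therefore has a unique minimizer $\bar c(u)$, within $O(\delta)$ of $m_0$, and it grows quadratically on all of $V$. Inequality \eqref{taylor} is Taylor's theorem when $v\in V_0$. Otherwise $|v-c(t)|\ge1/(2A)$, and it holds because $L$ is bounded by Assumption~\ref{a1}.

The map $\nabla_v\bar L$ is $(p,O(1))$-smooth in $(u,v)$. By the implicit function theorem, so is $\bar c$. Hence
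\[
\bar c(u)=m_0+\sum_{1\le i<p}P_i(u)+O(|u|^p),
\]
where $P_i$ is a homogeneous polynomial of degree $i$ and $P_1(u)=D(u^+-u^-)/2$. The substitution $y\mapsto1-y$ shows that $\bar c(u^-,u^+)=\bar c(-u^+,-u^-)$. Thus $P_i(t^-,t^+)=(-1)^iP_i(t^+,t^-)$, and $\int P_i\,\pi\,dt=0$ for odd $i$. This proves \eqref{bias} with $\nu_i=\int P_{2i}\,\pi\,dt$, since the integrals over the complement of $\T$ are exponentially small.
\end{proof}

Write $\hat c(t)=\hat c(\C(t))$ and $\Delta(t)=\hat c(t)-c(t)$, and let
\[
G(t)=\sum_{i:X_i\in\C(t)}\big\{\ell(c(t),Z_i)-\ell(\hat c(t),Z_i)\big\}\ge0 .
\]
The next lemma is a moment version of the standard rate argument for M-estimators.

\begin{lemma}[One leaf]\label{lem:leaf}
Under Assumptions~\ref{a1}--\ref{a3}, for $t\in\T$ with $w>0$,
\[
\|\Delta(t)\|_4\lesssim(kw)^{-a},\qquad \|G(t)\|_2\lesssim(kw)^{1-2a}.
\]
\end{lemma}

\begin{proof}
Put $N=kw=n|\C(t)|$. If $N<1$, the first bound holds because $V$ is bounded. Bounding each summand of $G$ by the envelope of the whole class gives $\|G\|_2\lesssim N^{1/2}\le N^{1-2a}$.

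Let $N\ge1$, $s_N=N^{-a}$ and $c=c(t)$. Define $g_v(Z)=\I(X\in\C(t))\{\ell(v,Z)-\ell(c,Z)\}$ and
\[
\Xi(\epsilon)=\sup_{v\in V:\,|v-c|\le\epsilon}\Big|\sum_{i=1}^n\{g_v(Z_i)-\E g_v(Z)\}\Big|.
\]
The uniform-entropy maximal inequality \citep[Theorem~2.14.1]{vaart1996weak} gives $\|\Xi(\epsilon)\|_6^2\lesssim\|\sum_iU_i\|_3$, where $U_i=\I(X_i\in\C(t))F_{c,\epsilon}^2(Z_i)$. By Assumption~\ref{a1}, $n\E U_i^r\lesssim N\epsilon^{2\alpha}$ for $r=1,2,3$. If $\epsilon\ge s_N$, then $N\epsilon^{2\alpha}\ge1$, and expanding the cube gives $\|\sum_iU_i\|_3\lesssim N\epsilon^{2\alpha}$. Since $\sqrt Ns_N^\alpha=Ns_N^2$, we obtain
\[
\|\Xi(2^js_N)\|_6\lesssim2^{j\alpha}Ns_N^2,\qquad j\ge0 .
\]

By Lemma~\ref{lem:pop}, $n\E g_v\ge2c_1N|v-c|^2$ for a constant $c_1>0$. Considering the dyadic shell around $c$ that contains $\hat c(t)$, we find
\[
G+c_1N|\Delta|^2\le\Xi(s_N)+\sum_{j\ge1}\big(\Xi(2^js_N)-c_14^{j-1}Ns_N^2\big)_+ .
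\]
Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$, the $j$-th term has $L^2$ norm $O(2^{j(3\alpha-4)}Ns_N^2)$. The series converges, so $\|G+c_1N|\Delta|^2\|_2\lesssim Ns_N^2$. Both claims follow.
\end{proof}

We now construct the influence function. Put $z(t)=\lambda(c(t)-m_0)$. For $\xi\in\R^d$ and $g\in C^1(\R^q)$, define the vector
\begin{equation}\label{Lambda}
\Lambda_{\lambda,\xi}(g)=-\int_\T\I(\xi\in\Rc(t))\,H(t)^{-1}\nabla g(z(t))\,\frac\pi w\,dt .
\end{equation}

\begin{lemma}[Integration by parts]\label{lem:measure}
Let Assumptions~\ref{a1}--\ref{a4} hold with $\alpha<1$, and let all coordinates of $\xi$ be nonzero. Then $\Lambda_{\lambda,\xi}$ is integration against a unique finite $\R^q$-valued signed measure supported on $z(\T)$. This measure has total mass zero, and
\begin{equation}\label{tv}
\int(1+|z|)^3\,|\Lambda_{\lambda,\xi}|(dz)\lesssim\Omega(\xi):=\prod_{j=1}^de^{-|\xi_j|/2}\big(1+\big|\ln|\xi_j|\big|\big).
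\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: gradients on faces.} Let $\psi_j=\partial_{x_j}\psi(x_0,m_0)$. By Assumption~\ref{a4} and the Cauchy--Binet formula, we may relabel coordinates so that the matrix $(\psi_1,\dots,\psi_q)$ has an inverse of norm $O(1)$. Fix a sign vector $e\in\{-1,1\}^q$. For $j\le q$, let $\mathcal F_j(t)$ be the face of $\C(t)$ that is moved by the coordinate $t_j^{e_j}$, and let $\partial_j$ denote differentiation in that coordinate. For $w>0$ define
\[
\gamma_j(t)=\frac\lambda{l_j}\times\big(\text{average of }\psi(\cdot,c(t))\text{ over }\mathcal F_j(t)\big).
\]
Differentiating the identity $\int_{\C(t)}\psi(x,c(t))\,dx=0$ gives
\begin{equation}\label{dz}
\partial_jz=-H^{-1}\gamma_j .
\end{equation}
By the same identity, the face average in $\gamma_j$ equals the face average minus the cell average. For a function $g$ on $[0,l]$,
\[
g(l)-\frac1l\int_0^lg=\frac1l\int_0^lyg'(y)\,dy,\qquad g(0)-\frac1l\int_0^lg=-\frac1l\int_0^l(l-y)g'(y)\,dy .
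\]
Hence $2e_j\gamma_j$ is a weighted average of $\partial_{x_j}\psi(\cdot,c(t))$ over $\C(t)$. It follows that $\gamma_j=e_j\psi_j/2+O(\delta^{(p-1)\wedge1})$, and that $|\partial_jc|\lesssim1/\lambda$.

We claim that $|\partial_j\gamma_i|\lesssim1/l_i+1/l_j$. If $i=j$, the face average has derivative $O(1/\lambda)$, and the claim follows. If $i\ne j$, view the difference between the face and cell averages as an average, over the $j$-th side, of a function of size $O(l_i/\lambda)$. Moving an endpoint of that side changes it at rate $O(l_i/(\lambda l_j))$. The motion of $c$ changes it at rate $O(1/\lambda)$. Multiplying by $\lambda/l_i$ proves the claim.

\emph{Step 2: positive weights.} Put $u_e=\frac12\sum_{j\le q}e_j\psi_j$. For small $\delta$, the system
\begin{equation}\label{cone}
\sum_{j\le q}b_j(t)\gamma_j(t)=u_e
\end{equation}
has a unique solution, and $b_j\in[1/2,2]$. Define $\rho_j=\pi b_j/w>0$. By Step 1,
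\begin{equation}\label{rho}
\rho_j\lesssim\frac\pi w,\qquad|\partial_j\rho_j|\lesssim\frac\pi w\Big(1+\sum_{i=1}^d\frac1{l_i}\Big).
\end{equation}

\emph{Step 3: the measure.} From \eqref{dz}, \eqref{cone} and the symmetry of $H$,
\[
\sum_{j\le q}\rho_j\,\partial_j\{g(z)\}=-\frac\pi w\langle u_e,H^{-1}\nabla g(z)\rangle .
\]
In the $j$-th term, write $\tau=t_j^{e_j}$ and let $t'\in[0,\bar\tau]^{2d-1}$ collect the other coordinates. For fixed $t'$, let $\tau_\xi$ be the smallest $\tau\ge0$ for which $\xi\in\Rc(t)$. It equals $(e_j\xi_j)_+$ or $\infty$. Integration by parts on $[\tau_\xi,\bar\tau]$ gives
\begin{multline}\label{ibp}
\langle u_e,\Lambda_{\lambda,\xi}(g)\rangle=\sum_{j\le q}\int\I(\tau_\xi\le\bar\tau)\Big\{\rho_j(\bar\tau)g(z(\bar\tau))-\rho_j(\tau_\xi)g(z(\tau_\xi))\\
-\int_{\tau_\xi}^{\bar\tau}\rho_j'(\tau)g(z(\tau))\,d\tau\Big\}dt' .
\end{multline}
No derivative of $g$ appears on the right.

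To bound the measure defined by this right-hand side, use \eqref{rho} and $|z|\lesssim\sum_il_i$:
\[
(1+|z|)^3|\rho_j'|\lesssim\prod_ie^{-3l_i/4}l_i^{-2},\qquad(1+|z|)^3\rho_j\lesssim l_j\prod_ie^{-3l_i/4}l_i^{-2}.
\]
The condition $\xi\in\Rc(t)$ forces $l_i\ge|\xi_i|$. Integrating over a pair $(t_i^-,t_i^+)$ therefore contributes at most
\[
\int_{|\xi_i|}^\infty e^{-3l/4}l^{-1}dl\lesssim e^{-|\xi_i|/2}\big(1+\big|\ln|\xi_i|\big|\big).
\]
In the two endpoint terms, the $j$-th pair is replaced by the single variable $t_j^{-e_j}$, and the extra factor $l_j$ leads to the same integral.

The vectors $u_e$ span $\R^q$, and each coordinate vector is a combination of them with bounded coefficients. This proves existence and \eqref{tv}. A compactly supported finite measure is determined by its integrals of $C^1$ functions. This gives uniqueness, and shows that \eqref{ibp} holds \emph{for every $e$ and every bounded Borel $g$}. Taking $g=1$ gives total mass zero.
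\end{proof}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:lin}.}
Define
\[
\varphi_\lambda(Z)=\lambda^{d+1}\int\ell(m_0+z/\lambda,Z)\,\Lambda_{\lambda,\lambda(X-x_0)}(dz).
\]
It vanishes unless $X\in x_0+[-\delta,\delta]^d$, and for such $X$ the function $\ell(\cdot,Z)$ is almost surely bounded. As the measure has mass zero, we may subtract $\ell(m_0,Z)$ from the integrand. Minkowski's inequality conditionally on $X$, Assumption~\ref{a1} and \eqref{tv} give
\begin{equation}\label{mom}
\E|\varphi_\lambda(Z)|^r\lesssim\lambda^{r(d+1)-2\alpha-d}\int\Omega(\xi)^rd\xi\lesssim\lambda^{r(d+1)-2\alpha-d},\qquad r=2,3 .
\end{equation}
The function $z\mapsto L(x,m_0+z/\lambda)$ is $C^1$ near $z(\T)$. Applying \eqref{Lambda} to it gives
\[
\E\varphi_\lambda(Z)=-\int_\T H(t)^{-1}\nabla L_t(c(t))\,\pi\,dt=0 .
\]

Given the data, the trees are independent and identically distributed. By \eqref{cell} and Lemmas~\ref{lem:pop} and~\ref{lem:leaf}, one tree has mean squared error $O(\lambda^{-2}+s^2)$ at $x_0$. Combining this with \eqref{bias}, we obtain
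\begin{equation}\label{reduce}
\Big\|\hat m_\lambda(x_0)-m_0-\sum_{1\le i<p/2}\nu_i\lambda^{-2i}-\int_\T\Delta\,\pi\,dt\Big\|_2\lesssim\lambda^{-p}+\frac{\lambda^{-1}+s}{\sqrt B}.
\end{equation}
This bound is also valid for $\alpha=1$. It remains to prove
\begin{equation}\label{goal}
\Big\|\int_\T\Delta\,\pi\,dt-\frac1n\sum_{i=1}^n\varphi_\lambda(Z_i)\Big\|_2\lesssim\lambda s^2 .
\end{equation}

\emph{Part I: moving one face.} Fix $e$, $j\le q$ and $t'$ with positive coordinates, as in Lemma~\ref{lem:measure}. Regard all quantities as functions of $\tau\in[0,\bar\tau]$, and write $\rho=\rho_j$. Let $\tau_i=\tau_{\lambda(X_i-x_0)}$ be the time at which observation $i$ enters the cell. The entry times in $(0,\bar\tau]$ are almost surely distinct. For a function $\Phi$ on $[0,\bar\tau]$, put
\[
I(\Phi)=\rho(\bar\tau)\Phi(\bar\tau)-\rho(0)\Phi(0)-\int_0^{\bar\tau}\rho'\,\Phi\,d\tau .
\]
Take $\Phi(\tau)=\min_v\sum_{\tau_i\le\tau}\ell(v,Z_i)$. This is a right-continuous step function. Its jump at $\tau_i>0$ is at most $\ell(\hat c(\tau_i-),Z_i)$, because the previous minimizer remains feasible. Since $\rho>0$,
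\[
I(\Phi)=\sum_{0<\tau_i\le\bar\tau}\rho(\tau_i)\{\Phi(\tau_i)-\Phi(\tau_i-)\}\le\sum_{0<\tau_i\le\bar\tau}\rho(\tau_i)\,\ell(\hat c(\tau_i-),Z_i).
\]
Substitute $\Phi(\tau)=\sum_{\tau_i\le\tau}\ell(c(\tau),Z_i)-G(\tau)$, and subtract $\sum_{0<\tau_i\le\bar\tau}\rho(\tau_i)\ell(c(\tau_i),Z_i)$ from both sides. The result is
\begin{equation}\label{path}
U_j:=\sum_{0<\tau_i\le\bar\tau}\rho(\tau_i)\big\{\ell(\hat c(\tau_i-),Z_i)-\ell(c(\tau_i),Z_i)\big\}\ \ge\ U_j^{\rm lin}-I(G),
\end{equation}
where
\[
U_j^{\rm lin}=\sum_{\tau_i\le\bar\tau}\Big\{\rho(\bar\tau)\ell(c(\bar\tau),Z_i)-\rho(\tau_i)\ell(c(\tau_i),Z_i)-\int_{\tau_i}^{\bar\tau}\rho'(\tau)\ell(c(\tau),Z_i)\,d\tau\Big\}.
\]
The last sum includes the observations with $\tau_i=0$. By \eqref{ibp},
\begin{equation}\label{linsum}
\frac\lambda k\sum_{j\le q}\int U_j^{\rm lin}\,dt'=\frac1n\sum_{i=1}^n\langle u_e,\varphi_\lambda(Z_i)\rangle .
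\end{equation}

\emph{Part II: compensation.} Use the filtration in $\tau$ that reveals each observation when it enters the cell. The process $\hat c(\tau-)$ is predictable. Let $\mu$ be the law of $X$ and $\mu_n$ its empirical version, and set
\[
\chi(t)=\frac{1-\mu_n(\C(t))}{1-\mu(\C(t))}.
\]
Since $\mu(\C(t))\le1/2$, we have $0\le\chi\le2$ and $\|\chi-1\|_4\lesssim n^{-1/2}$.

Given the past, the $n(1-\mu_n(\C))$ unrevealed observations are independent, each with the law of $Z$ conditioned on $X\notin\C$. The face sweeps volume at rate $\lambda^{-d}w/l_j$. Hence the marked point process $(\tau_i,Z_i)$ has compensator
\[
\chi\,\frac{kw}{l_j}\;d\tau\;f(x)\,\mathrm{Unif}_{\mathcal F_j}(dx)\;\P(dy\mid X=x),
\]
where replacing left limits by values changes nothing in a $d\tau$ integral. A sum of a square-integrable predictable function over the points, minus its integral against the compensator, is a martingale. Its second moment is the expected integral of the squared function against the compensator \citep[Chapters~III and~VIII]{bremaud1981point}.

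By \eqref{taylor} and the definition of $\gamma_j$, the average of $L(\cdot,\hat c)-L(\cdot,c)$ over $\mathcal F_j$ is $(l_j/\lambda)\langle\gamma_j,\Delta\rangle+O(|\Delta|^2)$. Therefore
\begin{equation}\label{comp}
U_j=M_j+\frac k\lambda\int_0^{\bar\tau}\pi\,b_j\,\chi\Big\{\langle\gamma_j,\Delta\rangle+O\Big(\frac{\lambda|\Delta|^2}{l_j}\Big)\Big\}d\tau ,
\end{equation}
where $M_j$ is the terminal value of the martingale. Assumption~\ref{a1}, Lemma~\ref{lem:leaf} and $1+2a\alpha=4a$ give
\begin{equation}\label{mart}
\E M_j^2\lesssim\int_0^{\bar\tau}\rho^2\,\frac{kw}{l_j}\,\E|\Delta|^{2\alpha}d\tau\lesssim k^2s^4\int_0^{\bar\tau}\frac{\pi^2w^{-4a}}{l_j}\,d\tau .
\end{equation}

Multiply \eqref{path} by $\lambda/k$, integrate over $t'$ and sum over $j$. Using \eqref{cone}, \eqref{linsum} and \eqref{comp}, we obtain
\begin{equation}\label{oneside}
\Big\langle u_e,\ \int_\T\Delta\,\pi\,dt-\frac1n\sum_{i=1}^n\varphi_\lambda(Z_i)\Big\rangle\ge-\mathcal E_e ,
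\end{equation}
where, with $I_j$ denoting the functional $I$ for the $j$-th face,
\[
0\le\mathcal E_e\lesssim\int_\T\Big(|\chi-1|\,|\Delta|+\lambda|\Delta|^2\sum_{j\le q}\frac1{l_j}\Big)\pi\,dt+\frac\lambda k\sum_{j\le q}\int\big(|M_j|+|I_j(G)|\big)\,dt' .
\]

\emph{Part III: the remainder.} Let $\Theta(t')$ be the value of $\pi w^{-2a}$ at $\tau=0$. Because $2a<1$, the integral $\int_0^\infty e^{-y}y^{-2a}dy$ is finite, and hence
\begin{equation}\label{integ}
\int\Theta(t')\,dt'\lesssim1,\qquad\int\pi w^{-2a}\Big(1+\sum_i\frac1{l_i}\Big)dt\lesssim1 .
\end{equation}
We apply Minkowski's inequality to each part of $\mathcal E_e$.

By Lemma~\ref{lem:leaf} and \eqref{integ}, the first integral has $L^2$ norm $O(n^{-1/2}s+\lambda s^2)$. This is $O(\lambda s^2)$, since $n^{-1/2}\le s$.

For the martingale, $\pi$ decreases in $\tau$ and $\int_0^\infty(y+\tau)^{-4a-1}d\tau=y^{-4a}/(4a)$. So \eqref{mart} gives $\|M_j\|_2\lesssim ks^2\Theta(t')$.

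Finally, \eqref{rho} and Lemma~\ref{lem:leaf} give
\[
\|I_j(G)\|_2\lesssim ks^2\Big\{\Theta(t')+\int_0^{\bar\tau}\pi w^{-2a}\Big(1+\sum_i\frac1{l_i}\Big)d\tau\Big\}.
\]
Together with \eqref{integ}, these bounds show that $\|\mathcal E_e\|_2\lesssim\lambda s^2$.

Now apply \eqref{oneside} to the opposite faces, that is, with $-e$ in place of $e$. We have $u_{-e}=-u_e$, and $\varphi_\lambda$ does not depend on $e$. Thus the left side of \eqref{oneside} has absolute value at most $\mathcal E_e+\mathcal E_{-e}$. Since the $u_e$ span $\R^q$ with bounded coefficients, \eqref{goal} follows. \hfill$\Box$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor:rate}.}
The weights $\omega_r$ cancel every term $\nu_i\lambda^{-2i}$ with $i<p/2$. For the stated lifetime, $\sigma=\lambda^{-p}$ and $\lambda s=\lambda^{-(p-1)/(2-\alpha)}\le1$. Hence the Monte Carlo error is $O(\lambda^{-p})$. If $\alpha<1$, the claim follows from Theorem~\ref{thm:lin} and \eqref{scales}. If $\alpha=1$, it follows from \eqref{reduce}, because Lemma~\ref{lem:leaf} gives $\|\int_\T\Delta\,\pi\,dt\|_2\lesssim s=\sigma$.

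Projection onto $V$ does not increase the error. The argument for \eqref{taylor} gives $L(x,v)-L(x,m(x))\lesssim|v-m(x)|^2$ for $x\in K$ and $v\in V$. Integrating over $K$ gives the regret bound. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:clt}.}
The tuning conditions give $\lambda s\to0$, $\lambda^{-p}=o(\sigma)$ and $(\lambda^{-1}+s)/\sqrt B=o(\sigma)$.

\emph{Case I: $\alpha<1$.} Put $\varphi=\sum_r\omega_r\varphi_{2^r\lambda}$. By Theorem~\ref{thm:lin},
\[
\hat m^J_\lambda(x_0)-m_0=\frac1n\sum_{i=1}^n\varphi(Z_i)+o_P(\sigma).
\]
By \eqref{mom}, $n\E|\varphi|^3/(n\sigma)^3\lesssim(\lambda^{d+2\alpha}/n)^{1/2}\to0$. So Lyapunov's condition holds, and it remains to find the limit of $\E\varphi\varphi^\top/(n\sigma^2)$.

Let $\Lambda^*_{\lambda,\xi}$ be the sum over $r$ of $\omega_r2^{r(d+1)}$ times the image of $\Lambda_{2^r\lambda,2^r\xi}$ under $z\mapsto2^{-r}z$. Then $\varphi$ is given by the formula for $\varphi_\lambda$ with $\Lambda^*$ in place of $\Lambda$. Since $\Lambda^*_{\lambda,\xi}$ has mass zero,
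\begin{equation}\label{cov}
\frac{\E\varphi\varphi^\top}{n\sigma^2}=-\frac12\int\!\!\iint\Gamma_{\lambda,\xi}(z,z')\,\Lambda^*_{\lambda,\xi}(dz)\,\Lambda^*_{\lambda,\xi}(dz')^\top d\xi ,
\end{equation}
where $\Gamma_{\lambda,\xi}$ is the expression in Assumption~\ref{a5}(i) with $\epsilon=1/\lambda$ and $x=x_0+\xi/\lambda$.

Fix $\xi$ with nonzero coordinates. The function $\Gamma_{\lambda,\xi}^{1/2}$ is a pseudometric bounded by $A|z-z'|^\alpha$. These functions are therefore equicontinuous, and $\Gamma_{\lambda,\xi}(z,z')\to\Gamma(z-z')$ locally uniformly. By \eqref{Lambda}, Lemma~\ref{lem:pop} and dominated convergence, $\Lambda^*_{\lambda,\xi}(g)$ converges for every bounded $C^1$ function $g$ with bounded gradient. By \eqref{tv}, the measures are tight and bounded in total variation. Hence they converge weakly to a finite signed measure $\Lambda^*_\xi$, and
\[
\int e^{\mathrm i\langle\theta,z\rangle}\Lambda^*_\xi(dz)=-\mathrm i\,H_0^{-1}\theta\,\kappa(\xi,\theta).
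\]
The product measures converge weakly too, and the third moment in \eqref{tv} controls the tails. So the inner double integral in \eqref{cov} converges. It is dominated by a multiple of the integrable function $(\sum_r\Omega(2^r\xi))^2$, so we may pass to the limit in \eqref{cov}. Substituting the L\'evy--Khintchine formula for $\Gamma$ gives the finite limit $H_0^{-1}\Sigma H_0^{-1}$.

For $\theta$ near zero, $\int\kappa(\xi,\theta)\,d\xi=\sum_r\omega_r\E e^{\mathrm i\langle\theta,D\zeta_r\rangle}$ is nonzero, so $\int|\kappa(\xi,\theta)|^2d\xi>0$. If $u^\top\Sigma u=0$, then $\langle u,\theta\rangle=0$ for $\Pi$-almost every $\theta$ near zero. By homogeneity this holds $\Pi$-almost everywhere. Then $\Gamma(u)=0$, so $u=0$.

\emph{Case II: $\alpha=1$.} Fix $t$ with $w>0$, and put $N=kw\to\infty$. Let $\mathbb G_t$ be the centered version of $N^{-1/2}\sum_i\I(X_i\in\C(t))\dot\ell(Z_i)$. For fixed $y\in\R^q$,
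\[
\sum_{i:X_i\in\C(t)}\big\{\ell(c(t)+y/\sqrt N,Z_i)-\ell(c(t),Z_i)\big\}=\langle y,\mathbb G_t\rangle+\tfrac12y^\top H_0y+o_P(1).
\]
Indeed, the mean of the left side converges to the quadratic term by Assumption~\ref{a3}. After subtracting $\langle y,\mathbb G_t\rangle$, its variance tends to zero by Assumption~\ref{a5}(ii).

For convex processes, such a pointwise expansion with a tight linear coefficient implies that the minimizer is within $o_P(1)$ of the minimizer of the quadratic \citep{hjort1993convex}. Thus $\sqrt N\Delta(t)+H_0^{-1}\mathbb G_t\to0$ in probability. By Lemma~\ref{lem:leaf} this quantity is bounded in $L^2$, uniformly over $t\in\T$, so it tends to zero in $L^1$. As $\int w^{-1/2}\pi\,dt<\infty$, dominated convergence yields
\[
\sqrt k\int_\T\Delta\,\pi\,dt=-\frac{H_0^{-1}}{\sqrt k}\sum_{i=1}^n\Big\{K_\lambda(\xi_i)\dot\ell(Z_i)-\E\big(K_\lambda(\xi_i)\dot\ell(Z_i)\big)\Big\}+o_P(1),
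\]
where $\xi_i=\lambda(X_i-x_0)$ and $K_\lambda(\xi)=\int_\T\I(\xi\in\Rc(t))w^{-1}\pi\,dt\le e^{-\sum_j|\xi_j|}$. Apply this at each lifetime $2^r\lambda$ and use \eqref{reduce}. The combined kernel $\sum_r\omega_r2^{rd}K_{2^r\lambda}(2^r\xi)$ converges to $\kappa(\xi,0)$ and has a uniform exponential bound. Lyapunov's theorem finishes the proof. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:minimax}.}
Let $\vartheta$ be a smooth compactly supported function with values in $[0,1]$ that equals $1$ near the origin, in the dimension required. Put $r=n^{-1/(2p+d+2-2\alpha)}$, and let $\eta>0$ be a small constant. We construct $P_0,P_1\in\mathcal P$ whose values of $m(x_0)$ differ by at least $\eta r^p/2$ and for which $\mathrm{KL}(P_1^n,P_0^n)\lesssim\eta^2$. For small $\eta$, Pinsker's inequality bounds the total variation distance by $1/2$. The claim then follows with $c_0=\eta/4$. In both constructions $X$ is uniform.

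For general $\alpha$, take $V=[-2,2]$, $Y=(S,U)\in\{-1,1\}\times(0,1]$ and
\[
\ell(v,Z)=\tfrac12\big(v-X^{(1)}+x_{0,1}\big)^2-S\,U^\alpha\sin(v/U).
\]
This loss is $\alpha$-H\"older in $v$ uniformly in $Z$, so Assumption~\ref{a1} holds. Under $P_\iota$, $\iota\in\{0,1\}$, let $U=r$ and $\E(S\mid X=x)=\iota\eta r^{p+1-\alpha}\vartheta((x-x_0)/r)$. Then
\[
\psi(x,v)=v-x_1+x_{0,1}-\iota\eta r^p\vartheta((x-x_0)/r)\cos(v/r).
\]
The last term is $(p,O(1))$-smooth, and its first derivatives are $O(r^{p-1})$. So Assumptions~\ref{a2}--\ref{a4} hold for large $n$. The two values of $m(x_0)$ are $0$ and $(1+o(1))\eta r^p$. The divergence is $O(n\eta^2r^{d+2p+2-2\alpha})=O(\eta^2)$.

For the loss \eqref{zeroone}, let $T$ be uniform on $[-1,1]$ and independent of $X$. Define $P_0$ by
\begin{equation}\label{P0}
\E(S\mid X=x,T=t)=\tfrac14\big\{t-(x_1-x_{0,1})/2\big\}.
\end{equation}
Obtain $P_1$ by subtracting $\frac14\eta r^p\vartheta((x-x_0,t)/r)$ from the right side. Here $\psi$ is half the conditional mean, so both distributions belong to $\mathcal P$ for large $n$, as before. The values of $m(x_0)$ are $0$ and $\eta r^p$. The divergence is $O(n\eta^2r^{2p+d+1})=O(\eta^2)$. \hfill$\Box$

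\medskip
\noindent\textit{Proof of Theorem~\ref{thm:weight}.}
Write $\hat L(v)=\sum_iW_iS_i\,\I(T_i\le v)$, $I_0=[-\epsilon,\epsilon]$ and $I_1=[2\epsilon,4\epsilon]$. For a shift $y$, define the event
\[
E_y=\Big\{\min_{I_0+y}\hat L\le\min_{I_1+y}\hat L\Big\}.
\]
If $\tilde m(x_0)\in I_0+y$, then $E_y$ occurs. If $\tilde m(x_0)\in I_1+y$, then $E_y$ fails, because $\tilde m(x_0)$ is the smallest minimizer. Given the weights, $E_y$ depends only on the observations with $T_i-y\in(-\epsilon,4\epsilon]$, since the others add the same constant to both minima.

(i) Put $\epsilon=c_0n^{-p/(3p+d)}$ and $r=\epsilon^{1/p}$. Let $P_0$ be as in \eqref{P0}, and obtain $P_1$ by subtracting $\frac34\epsilon\,\vartheta((x-x_0)/r)$ from the conditional mean. Both distributions belong to $\mathcal P$, and their values of $m(x_0)$ are $0$ and $3\epsilon$. The event $E_0$ is a function of the randomization and of
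\[
\big(X_i,\ T_i,\ S_i\,\I(-\epsilon<T_i\le4\epsilon)\big)_{i\le n}.
\]
The two conditional label means differ by $O(\epsilon)$, and this difference is observed only on an event of probability $O(r^d\epsilon)$. So the divergence between the two laws of this vector is $O(nr^d\epsilon^3)=O(c_0^{3+d/p})$. For small $c_0$ their total variation distance is at most $1/2$. Hence
\[
\P_0(\tilde m(x_0)\in I_0)+\P_1(\tilde m(x_0)\in I_1)\le\P_0(E_0)+1-\P_1(E_0)\le\tfrac32 ,
\]
which proves (i).

(ii) Work under $P_0$, put $\epsilon=c_0n^{-1/3}$, and condition on the $X_i$ and the weights. Let $O_i^y=(T_i-y,S_i)$ if $T_i-y\in(-\epsilon,4\epsilon]$, and let $O_i^y$ be a fixed dummy symbol otherwise. The indicator of $E_y$ is the same function of $(O_i^y)_{i\le n}$ for $y=0$ and for $y=-3\epsilon$.

Since $T_i$ is uniform, the laws of $O_i^0$ and $O_i^{-3\epsilon}$ differ only in the conditional mean of the label. The difference is $3\epsilon/4$, on an event of probability $5\epsilon/2$. The divergence between the product laws is therefore $O(n\epsilon^3)=O(c_0^3)$. For small $c_0$ we get $|\P(E_0)-\P(E_{-3\epsilon})|\le1/2$. As $I_1-3\epsilon=I_0$, the event $\{\tilde m(x_0)\in I_0\}$ implies both $E_0$ and the complement of $E_{-3\epsilon}$. Thus
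\[
2\,\P(\tilde m(x_0)\in I_0)\le\P(E_0)+1-\P(E_{-3\epsilon})\le\tfrac32 ,
\]
which proves (ii). \hfill$\Box$

\end{document}
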